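# Discovering a Hidden Episode in Heavy Noise: Sharp Thresholds and a Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**—An Episode Generating Hidden Markov Model (EGH) repeats a serial episode inside uniform noise. This paper determines how many repetitions are needed before the episode can be found. We consider a random episode with $N=M^{b+o(1)}$ nodes over $M$ event types, $0<b<1$, whose events arrive $\lambda$ times as fast as the noise events of one type. For every $\lambda>0$, learning has an all-or-nothing threshold at $\log M/I(\lambda)$ occurrences, for a constant $I(\lambda)>0$ that we identify. Below it, no method finds a positive fraction of the episode's event types. Above it, a quasipolynomial-time algorithm finds almost all transitions of the model. Nonoverlapping frequency has its own sharp threshold, which is strictly higher. Finally, polynomials of degree $(\log M)^{2-o(1)}$ cannot detect the episode until it has occurred $\min\{N,(M^2/N)^{1/3}\}M^{-o(1)}$ times, and polynomial-time tests attain this exponent.

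**Index Terms**—Frequent episodes, Hidden Markov Models, sample complexity, phase transitions, low-degree polynomials.

## 1 Introduction

Frequent episode discovery [2] looks for ordered patterns that recur in a stream of events. Laxman, Sastry, and Unnikrishnan [1] gave it a statistical basis. They attached an EGH to each episode and showed that an episode with more nonoverlapping occurrences has a larger likelihood along the best state sequence. Their theorems require the noise parameter to satisfy $\eta<M/(M+1)$.

Other work gives significance tests for different statistics [3], [4], generative models for pairs of episodes [5], and error rates for locating a known motif [6]. These results assess patterns that are already in hand. They leave open the question on which discovery rests: if a stream is produced by an EGH, how long must it be before the unknown episode can be found? One would also like to know whether frequency is the best statistic, whether the bound on $\eta$ is a real limit, and whether the search can be done quickly.

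This paper addresses these questions for long random episodes, at noise levels on the scale of that bound. Put $\lambda=M(1-\eta)/\eta$, so that the bound reads $\lambda>1$. We find three different thresholds for the number of occurrences.

| Task | Occurrences needed |
|---|---|
| Learning the episode by any method (Theorem 1) | $\log M/I(\lambda)$, with $I(\lambda)>0$ for all $\lambda>0$ |
| Outranking spurious episodes in frequency (Theorem 2) | $\log M/(\log\lambda-1+1/\lambda)$ if $\lambda>1$; no multiple of $\log M$ if $\lambda\le1$ |
| Detecting it efficiently, with a lower bound for low-degree polynomials (Theorem 3) | $\min\{N,(M^2/N)^{1/3}\}M^{o(1)}$ |

Thus the bound on $\eta$ marks a phase transition for frequency, but learning remains possible beyond it. The third threshold is exponentially larger than the first. To our knowledge, none of these thresholds was known.

The nearest problem outside data mining is trace reconstruction, in its average-case [7], [8], circular [9], and worst-case [10] forms. There the noisy copies arrive separately. Here their boundaries are hidden, and all but a fraction $O(1/M)$ of the stream is noise. Earlier ideas are credited where they are used.

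Section 2 fixes the model and Section 3 constructs $I(\lambda)$. Sections 4, 5, and 6 prove the three theorems. Section 7 draws some consequences and Section 8 concludes.

## 2 Episodes Hidden in Event Streams

An $N$-node episode is a word $\alpha=(\alpha_1\to\cdots\to\alpha_N)$ over the event types $[M]=\{1,\dots,M\}$. Indices are read modulo $N$. Its *links* are the $N$ pairs $(\alpha_i,\alpha_{i+1})$.

The *frequency* $f_\alpha$ is the largest number of nonoverlapping occurrences of $\alpha$ as a subsequence of the stream. Consider the automaton that waits for $\alpha_1$, then $\alpha_2$, and so on cyclically. If it makes $K$ transitions, then $f_\alpha=\lfloor K/N\rfloor$.

**Definition 1** (after [1]). *At each step, independently, the EGH of $\alpha$ emits a uniformly random type with probability $\eta$. This is a noise event. Otherwise it emits the next node of $\alpha_1\alpha_2\cdots\alpha_N\alpha_1\cdots$. This is an episode event.*

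Throughout, $\lambda>0$ and $b\in(0,1)$ are fixed, $M\to\infty$, and
$$\eta=\frac{M}{M+\lambda},\qquad N=M^{b+o(1)},\qquad T=\left\lceil\frac{kN}{1-\eta}\right\rceil .$$
We observe $T$ events, so the model completes about $k$ cycles. The episode is uniform on $[M]^N$, and $M,N,\eta$ are known. We only need integers $k\le N\sqrt M$, since extra data can be discarded.

Logarithms are natural, and "w.h.p." means with probability tending to one. The letters $c,C$ denote positive constants independent of $M$.

Any algorithm can stamp the events with the arrival times of an independent Poisson process of rate $M+\lambda$. The noise events of the different types then form independent Poisson processes of rate 1. The episode events occur at the times $t_1<t_2<\cdots$ of another independent Poisson process, of rate $\lambda$. Set $t_0=0$ and $\theta=kN/\lambda$. W.h.p., the following hold.

- **F1.** The stream lasts for time $\theta+o(N)$, and $|t_n-n/\lambda|\le\sqrt{kN}\log M$ for all $n\le2kN$.
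- **F2.** No type repeats among $\log^2M$ consecutive nodes of $\alpha$. Among the first $2kN$ episode events, no two of the same type are within time 2 of each other.

F1 follows from the Chebyshev and Kolmogorov inequalities. F2 follows from union bounds, because $N\log^2M/M\to0$ and a sum of $\log^2M$ gaps is at most 2 with probability $M^{-\omega(1)}$.

## 3 The Information in One Occurrence

Let $Q$ be the law of a rate-1 Poisson process on $(0,\infty)$. Form *rows* $X_1,X_2,\dots$ by taking independent samples of $Q$ and adding the point $t_j$ to row $j$. Row $j$ represents the events whose type is the $j$th node. Let $C_n$ be the number of chains $x_1<\dots<x_n<t_{n+1}$ with $x_j\in X_j$. This counts *all* occurrences of the first $n$ nodes.

**Definition 2.**
$$I(\lambda)=\log\lambda-1+\lim_{n\to\infty}\frac1n\,\mathbb E\log C_n,\qquad J(\lambda)=\begin{cases}\log\lambda-1+1/\lambda,&\lambda>1,\\0,&\lambda\le1.\end{cases}$$

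The limit is the free energy of a planted directed polymer. Jeong and Pernice [11] study a binary counterpart and prove a positivity result analogous to the one in Lemma 2. Counting points in a tube around the typical path is a familiar device for polymers [12].

For a finite set $A$ of rows, let $D(A)$ be the Kullback-Leibler divergence of the law of $X_A$ from $Q^A$. For $A\subseteq[j-1]$, put
$$d(j\mid A)=D(A\cup\{j\})-D(A)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_j\mid X_A)\,\|\,Q\big),\qquad d_j=d(j\mid[j-1]).$$
For $A\subseteq[n]$, let $D_n(A)$ be the expected divergence from $Q^A$ of the law of $X_A$ given $t_{n+1}$.

Adding one point to each of several rows, with joint density $\varphi$, gives the likelihood ratio $\sum\varphi(x)$. The sum runs over all choices of one point from each row. Given $t_{n+1}$, the times $t_1,\dots,t_n$ are uniform order statistics. Hence
$$D_n([n])=\mathbb E\log\big(n!\,C_n/t_{n+1}^n\big).\tag{1}$$

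**Lemma 1.**

1. *$d(j\mid A)\le d_j$, and $d_j$ decreases to $I(\lambda)$. In particular, the limit in Definition 2 exists.*
2. *If $1\le g\le j$ and $A\subseteq[j-g]$, then $d(j\mid A)\le\lambda/\sqrt g$.*
3. *$D(A)\le D_n(A)\le D(A)+\log(n+1)$ for $A\subseteq[n]$.*

**Proof.** By convexity, conditioning on more information increases the expected divergence from a fixed law. This gives $d(j\mid A)\le d_j$. Revealing $t_1$ restarts the process, so it also gives $d_{j+1}\le d_j$.

For part 2, reveal $t_{j-g}$. If $\varphi_g$ is the Gamma density of $t_g$, Jensen's inequality gives
$$d(j\mid A)\le D(\{g\})\le\log\Big(1+\int\varphi_g^2\Big)\le\sup\varphi_g\le\lambda/\sqrt g.$$

The difference $D_n(A)-D(A)$ is the mutual information between $X_A$ and $t_{n+1}$. It is at most that between $t_n$ and $t_{n+1}$, which is the differential entropy of $t_{n+1}$ minus that of $t_1$. The exponential law maximizes entropy for a given mean, so part 3 follows. Part 3, (1), and Stirling's formula identify $\lim d_j$ with $I(\lambda)$. □

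**Lemma 2.** *For every $\lambda>0$,*
$$J(\lambda)<I(\lambda)\le\log\frac{1+\sqrt{1+\lambda^2}}2 .$$
*Moreover, $I(\lambda)=\lambda^{2+o(1)}$ as $\lambda\to0$.*

**Proof.** We use the variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_PF-\log\mathbb E_Qe^F$.

*Positivity.* Given $X_n$, the time $t_n$ is determined by its rank in that row. The rank has mean $1+n/\lambda$, hence entropy at most $1+\log(1+n/\lambda)$. Revealing $t_n$ raises the conditional divergence of the next $m$ rows to $D([m])$, and raises it by at most this entropy. Therefore
$$D([n+m])-D([n])\ge D([m])-1-\log(1+n/\lambda).$$
Letting $m\to\infty$ gives
$$nI(\lambda)\ge D([n])-1-\log(1+n/\lambda).\tag{2}$$

The interval $U=\{t>0:|t-j/\lambda|\le2\sqrt j/\lambda\}$ contains $t_j$ with probability at least $3/4$. Taking $F=uX_j(U)$ with $0\le u\le1$ gives $D(\{j\})\ge3u/4-4u^2\sqrt j/\lambda$. For $j\ge\lambda^2$, the choice $u=3\lambda/(32\sqrt j)$ yields
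$$d_j\ge D(\{j\})\ge\lambda/(30\sqrt j).$$
So $D([n])$ grows at least like $\sqrt n$, and (2) gives $I(\lambda)>0$. For small $\lambda$, taking $n=\lceil C\lambda^{-2}\log^2(1/\lambda)\rceil$ gives $I(\lambda)\ge c\lambda^2/\log(1/\lambda)$.

*Strict inequality for $\lambda>1$.* Let $G_0=0$, and let $G_j$ be the first point of $X_j$ after $G_{j-1}$. Let $V_j$ count the points of $X_j$ in $(G_j,G_j+1]$. Under pure noise, the increments of $G_j$ are standard exponentials, the $V_j$ are Poisson with mean 1, and all are independent.

With the added points, $G_j\le t_j$, and
$$t_j-G_j=\big((t_{j-1}-G_{j-1})+(t_j-t_{j-1})-E_j\big)^+$$
for independent standard exponentials $E_j$. This queueing recursion has negative drift, so its laws are tight. Hence $\mathbb P(0<t_j-G_j\le1)\ge c$ for all $j$, and $\mathbb EV_j\ge1+c$. Taking $F=(1-\lambda)G_n+u\sum_{j\le n}V_j$ gives
$$I(\lambda)\ge J(\lambda)+u(1+c)-(e^u-1),$$
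which exceeds $J(\lambda)$ for small $u>0$.

*Upper bound.* Let $\rho$ be the likelihood ratio of the first $n$ rows, so that $D([n])\le\log\mathbb E_Q\rho^2$. Expand $\rho^2$ according to the set $A$ of rows in which the two chosen points coincide. This gives $\mathbb E_Q\rho^2=\sum_{A\subseteq[n]}\prod_gF_g$, where $g$ runs over the successive gaps of $\{0\}\cup A$ and
$$F_g=\int\varphi_g^2=\frac\lambda2\,4^{1-g}\binom{2g-2}{g-1}.$$
The series $\sum_gF_gz^g=\lambda z/(2\sqrt{1-z})$ equals 1 when $1/z=(1+\sqrt{1+\lambda^2})/2$. For this $z$, the sets with maximum $m$ contribute at most $z^{-m}$. Thus $\mathbb E_Q\rho^2\le(n+1)z^{-n}$, which proves the bound. It is $O(\lambda^2)$ for small $\lambda$. □

## 4 Learning the Episode

**Theorem 1.** *Let $k/\log M\to\kappa\in(0,\infty)$.*

1. *If $\kappa I(\lambda)<1$, every rule that outputs a set $\widehat S$ of $N$ event types satisfies $\mathbb E\,|\{i\le N:\alpha_i\in\widehat S\}|=o(N)$.*
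2. *If $\kappa I(\lambda)>1$, then for every $\gamma>0$ a randomized algorithm using $M^{O(\log M)}$ arithmetic operations outputs an $N$-node episode that w.h.p. contains at least $(1-\gamma)N$ of the links of $\alpha$.*

### 4.1 Learning One Block

Fix $n$, and let $a$ be a uniformly random word of $n$ distinct types. A *trial* consists of $\Delta=t_{n+1}$ and all events in $(0,\Delta)$. These are the noise events of all $M$ types and one event of type $a_j$ at each $t_j$, $j\le n$.

Suppose we see $(\kappa+o(1))\log M$ independent trials. For a word $w$ of $n$ distinct types, put
$$\rho(w)=\prod_{\text{trials}}\frac{n!}{\Delta^n}\times(\text{number of occurrences of }w).$$
This is the likelihood ratio of $w$ against pure noise, so the posterior law of $a$ is proportional to $\rho$. Let $W_A$ be the sum of $\rho(w)$ over all $w$ with $\{j:a_j\text{ appears in }w\}=A$.

Splitting the posterior by overlap, and bounding its normalizer as below, follows the planting arguments of [13], [14].

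**Lemma 3.** *W.h.p., for all $A\subseteq[n]$,*
$$W_A\le M^{\,n-|A|+\kappa D_n(A)+o(1)},\qquad\rho(a)=M^{\kappa D_n([n])+o(1)},\qquad\sum_w\rho(w)\ge M^{n-o(1)}.$$

**Proof.** Let $\rho_A$ be the likelihood ratio, over all trials and given their lengths, of the events of types $a_j$, $j\in A$. By the law of large numbers, $\rho_A=M^{\kappa D_n(A)+o(1)}$ w.h.p. The case $A=[n]$ is the second claim.

If $w$ contributes to $W_A$, the events of the types in $w$ have density $\rho_A$ with respect to pure noise. Hence $\mathbb E[\rho(w)/\rho_A]\le1$. There are at most $n!M^{n-|A|}$ such words, and Markov's inequality gives the first claim.

The average of $\rho(w)$ over $w$ is the likelihood ratio of the data against pure noise. Under its numerator law, a likelihood ratio is at most $x$ with probability at most $x$. This gives the third claim. □

### 4.2 Below the Threshold

**Proof of Theorem 1, part 1.** Fix $\gamma>0$ and $b<b''<b'<1$. Put $\zeta=(1-\kappa I(\lambda))/2$. Choose $g$ with $\kappa\lambda/\sqrt g\le1-b'$. Choose $j_0\ge g$ such that $\kappa d_j\le1-\zeta$ for $j>j_0$. Set $\sigma=g\lceil1/\zeta\rceil$.

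Let $n$ be a large constant and $m=\lceil\gamma n/(2\sigma)\rceil$. Call $A\subseteq(j_0+\sigma,n]$ *spread* if it has $m$ elements, any two at least $\sigma$ apart.

Let $A$ be spread and $A\subseteq A'\subseteq[n]$. By the chain rule,
$$\kappa D(A')-|A'|=\sum_{j\in A'}\big(\kappa\,d(j\mid A'\cap[j-1])-1\big).\tag{3}$$
By Lemma 1, the terms with $j\le j_0$ total at most $\kappa\lambda j_0$. Every other term is at most $-\zeta$. Such a term is also at most $-b'$ if $A'$ has no element in $(j-g,j)$.

The segments $(j-\sigma,j]$, $j\in A$, are disjoint. A segment containing at least $1/\zeta$ elements of $A'$ contributes at most $-1$ to (3). In any other segment, descending from $j$ through $A'$ must lead to an element with no predecessor at distance less than $g$. That segment contributes at most $-b'$. Hence, for $n$ large,
$$\kappa D_n(A')-|A'|\le-b'm+\kappa\lambda j_0+\kappa\log(n+1)\le-b''m.$$

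By Lemma 3, the true tuple $a_A$ w.h.p. has posterior probability at most
$$\sum_{A'\supseteq A}W_{A'}\Big/\sum_w\rho(w)\le M^{-b''m+o(1)}.$$
Let $\widehat S$ be any set of $N$ types computed from the trials. The tuples in $\widehat S^A$ with posterior probability this small have total mass at most $N^mM^{-b''m+o(1)}=o(1)$. So, w.h.p., $a_A\notin\widehat S^A$ for every spread $A$. Any $\gamma n$ positions contain a spread set. Thus $\widehat S$ contains fewer than $\gamma n$ nodes of $a$ w.h.p.

Now cut $\alpha$ into blocks of $n+1$ nodes, and let $a$ be the first $n$ nodes of one block. They are distinct with probability $1-o(1)$. Give the rule all other nodes, the times of their episode events, and the stream up to $t_{(k+1)N}$. By F1, this w.h.p. includes its original input.

The enlarged input consists of $k+1$ trials for $a$ and data independent of them and of $a$. Hence the expected number of nodes of this block in $\widehat S$ is at most $\gamma n+1+o(1)$. Sum over blocks. Since $\gamma$ can be arbitrarily small and $n$ arbitrarily large, the result follows. □

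### 4.3 Counting Close Pairs

Above the threshold, the difficulty is that block boundaries are unknown. We will try all boundaries, which produces a list of candidates, and then choose among them using fresh data. The choice uses 2-node episodes with an expiry time $h\in(0,1]$.

Let $\bar X_a$ be the counting measure of the events of type $a$ minus Lebesgue measure. For an interval $U$, define
$$S(a,a';U)=\iint\mathbf 1\{t\in U,\ t<t'\le t+h\}\,\bar X_a(dt)\,\bar X_{a'}(dt').$$

**Lemma 4.** *Condition on $\alpha$ and episode times satisfying F2. Let $w_1,\dots,w_L$ be distinct types. Write $\sum_{j<L}S(w_j,w_{j+1};U_j)=\Pi+R$, where $\Pi$ counts the contributing pairs in which both events are episode events. For every positive integer $q$,*
$$\mathbb ER^{2q}\le C_q\Big(\sum_{j<L}(|U_j|+2)\Big)^q.$$

**Proof.** Split $R$ according to $j$ and the unit interval $(i,i+1]$ containing $t$. Each piece has mean zero, because the two compensated noise processes are independent and centered. Its moments are bounded, because it involves at most one episode event of each type and Poisson counts of mean at most 2. Pieces with the same parities of $i$ and $j$ are independent. Apply the Marcinkiewicz-Zygmund inequality to each of these four classes. □

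Put $p=1-e^{-\lambda h}$. The successor of an episode event comes within time $h$ with probability $p$. The expected number of further episode events within that time is $\lambda h-p$, which is $o(p)$ as $h\to0$.

### 4.4 An Algorithm That Attains the Threshold

Fix a small $\gamma>0$ and $\kappa_1\in(1/I(\lambda),\kappa)$. Put $k_1=\lfloor\kappa_1\log M\rfloor$ and $k_2=k-k_1-4$. The *first part* of the stream ends at time $\theta_1=(k_1+1)N/\lambda$. The *second part* runs from $\theta_1$ to $(k-1)N/\lambda$. By F1, the first contains cycles $1,\dots,k_1$, and the second contains the $k_2$ cycles $k_1+3,\dots,k-2$.

Choose, in this order:

- $h$ with $\lambda h-p\le\gamma p$;
- an integer $q>6/\gamma$;
- a large integer $L$;
- a large multiple $\ell$ of $L$.

Episodes are cut into *segments* of $L$ nodes and *blocks* of $\ell$ nodes. The last node of a block is its *anchor*. We write as if $B=N/\ell$ were an integer. Otherwise the short last block gets its own anchor, is filled arbitrarily, and is left out of the score. This changes none of the estimates.

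A *skeleton* consists of $B$ anchor types and $k_1B$ nonnegative integers with sum at most $2\theta_1$. Starting from time 0, it locates the anchors of $k_1$ cycles in turn. Each integer says how many events of the required type to skip. Skeletons that leave the first part are discarded. Consecutive anchors delimit $k_1$ intervals for each block.

Let $\nu=k_2N/L$. A *frame* is a sequence of integers $s_0\le\dots\le s_\nu$ in the second part. Given a candidate episode, assign its segments cyclically to the windows $(s_{i-1},s_i]$. A window $(s,s']$ with segment $w$ *passes* if
$$\sum_{j<L}S(w_j,w_{j+1};U_j)\ge(1-\gamma)pL,\qquad U_j=\{t\in(s,s'-h]:|t-s-j/\lambda|\le L^{2/3}\}.$$

**ALGORITHM I: LIST AND VALIDATE**

1. For each skeleton and block, rank the words of $\ell-1$ distinct types by the product of their occurrence counts in the block's $k_1$ intervals. Shortlist the top $\lceil M^{1+\kappa_1\log\ell}\rceil$.
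2. List every episode that, for some skeleton, has the skeleton's anchors and has shortlisted words in all but at most $B/\ell$ blocks. Remove episodes that repeat a type within a segment.
3. Output a listed episode that maximizes, over all frames, the number of passing windows.

**Proof of Theorem 1, part 2.**

*The list is short.* There are at most $M^B(C\ell)^{k_1B}$ skeletons. The exceptional blocks can be chosen and filled in at most $2^BM^B$ ways. Including the shortlists, the list has size $\exp(O(N\log M\cdot\log\ell/\ell))$. This is at most $e^\nu$ when $\ell$ is large.

*The list contains $\alpha$ w.h.p.* By F2, the true anchors are located by skipping only noise events. Given the episode times, the number skipped is Poisson with mean at most $\theta_1$. So the true anchors w.h.p. come from a skeleton.

For these anchors, each block has $k_1$ trials with $n=\ell-1$. By Lemma 1,
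$$D_n([n])-D_n(A)\ge\sum_{j\in[n]\setminus A}d_j-\log\ell\ge(n-|A|)I(\lambda)-\log\ell.$$
Since $\kappa_1I(\lambda)>1$, Lemma 3 bounds the rank of the true word w.h.p. by
$$\sum_AW_A/\rho(a)\le M^{\kappa_1\log\ell+o(1)}.$$
Each block is therefore shortlisted with probability $1-o(1)$. By Markov's inequality, at most $B/\ell$ blocks fail w.h.p.

*Noise decides few windows.* Condition on $\alpha$, all episode times, and the first part. The list is now fixed, and the noise in the second part is fresh. Call a window *disturbed* if its remainder satisfies $|R|\ge\gamma pL/2$. By Lemma 4, this has probability at most $CL^{-q/3}$, with $C$ independent of $L$.

The windows of one frame are independent, and there are at most $(CL)^\nu$ frames. The probability that some listed episode and frame have more than $\gamma\nu$ disturbed windows is at most
$$e^\nu(CL)^\nu2^\nu(CL^{-q/3})^{\gamma\nu}\le(C'/L)^\nu.\tag{4}$$
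This tends to zero when $L$ is large.

*The true episode scores well.* Use the frame $s_i=\lfloor t_{(k_1+2)N+iL}\rfloor$. Call a window *regular* if all partial sums of its $L$ gaps are within $L^{2/3}/2$ of their means, and at least $(1-\gamma/4)pL$ of the gaps are at most $h$. Windows are regular independently, with probability tending to one as $L\to\infty$.

In a regular window, the $j$th episode event lies in $U_j$ for all but $O(L^{2/3})$ values of $j$. Thus $\Pi\ge(1-\gamma/2)pL$, and the window passes unless it is disturbed. For large $L$, at least $(1-\gamma)\nu$ windows pass w.h.p.

*A good score certifies links.* The output $\beta$ scores at least as well. By (4), its best frame has at least $(1-2\gamma)\nu$ windows with $\Pi\ge(1-2\gamma)pL$. So the second part contains at least $(1-4\gamma)pk_2N$ pairs of episode events, at most $h$ apart, whose types form a link of $\beta$. No pair is counted twice, because windows are disjoint and segments have distinct types.

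By the law of large numbers, at most $(\gamma+o(1))pk_2N$ close pairs of episode events are nonconsecutive. Let $Y_i$ count the consecutive close pairs produced by the $i$th link of $\alpha$. Then $Y_i$ is at most a $\mathrm{Bin}(k_2,p)$ variable plus 4. Hence $\sum_i(Y_i-pk_2)^+=o(k_2N)$ w.h.p. If $\beta$ contains $x$ links of $\alpha$, it follows that
$$xpk_2\ge(1-5\gamma-o(1))pk_2N.$$
Replacing $\gamma$ by $\gamma/6$ gives the stated accuracy.

*Time complexity.* The maximum in step 3 can be found by dynamic programming over blocks, without writing out the list. A state records the current anchor or frame point in every cycle, the number of skips, and the number of exceptional blocks. We enumerate the starting points of the cycles and finally check that each cycle ends where the next begins. There are $T^{O(k)}$ states and transitions between them, and each transition examines at most $M^\ell$ words. The total is $M^{O(\log M)}$. □

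## 5 Frequency Counting

Let $\mu=T/(NM)=(1+o(1))k/\lambda$. This is the frequency threshold proposed in [1]. Put
$$\Psi(f)=f\log(f/\mu)-f+\mu,$$
and let $f^*>\mu$ solve $\Psi(f^*)=\log M$.

**Theorem 2.** *Let $k/\log M\to\kappa\in(0,\infty)$. W.h.p.:*

1. *$f_\alpha=(1+o(1))\max\{k,\mu\}$.*
2. *The largest frequency of an $N$-node episode sharing no type with $\alpha$ is $(1+o(1))f^*$. So is the largest frequency of any $N$-node episode in a uniform iid stream of length $T$.*

*Consequently, $\alpha$ is w.h.p. more frequent than all $N$-node episodes disjoint from it if $\kappa J(\lambda)>1$, and less frequent than one of them if $\kappa J(\lambda)<1$.*

**Proof.** *Part 1.* Let $K(t)$ count the transitions of the automaton of $\alpha$ up to time $t$. Let $z(t)$ count those caused by noise, and let $s(t)$ count episode events. Then $z$ is a rate-1 Poisson process and $K\ge\max\{s,z\}$. This gives the lower bound.

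Put $V=K-s$. An episode event causes a transition only if $V\equiv0\pmod N$ or its type is repeated in $\alpha$. The expected number of events of the latter kind is $O(kN^2/M)=o(N)$. Also, w.h.p., $z(t)-s(t)=(1-\lambda)t+o(N)$ uniformly over the stream.

So, while $V$ stays strictly between consecutive multiples of $N$, it changes by $1-\lambda$ times the elapsed time, up to $o(N)$. It cannot climb from one multiple to the next if $\lambda\ge1$. If $\lambda<1$, each climb takes time at least $(1-o(1))N/(1-\lambda)$. Thus finally $V\le N+(1+o(1))(1-\lambda)^+\theta$, which gives the upper bound.

*Part 2, upper bound.* We use a first-moment bound, as is classical for common subsequences [15]. In both settings, the number of transitions for a fixed episode is binomial with mean at most $N\mu$. By the Chernoff bound, for $f>\mu$,
$$\mathbb P(\text{some such episode has frequency at least }f)\le e^{-N(\Psi(f)-\log M)}.\tag{5}$$
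Convexity gives $\Psi((1+\gamma)f^*)\ge(1+\gamma)\log M$, which suffices.

*Part 2, lower bound.* Fix a small $\gamma>0$, and let $f=\lfloor(1-\gamma)f^*\rfloor$ and $x_0=\lim\mu/f<1$. Since $\Psi(f)\le(1-\gamma)\log M$, there is a constant $x<x_0$ with
$$f(x-1-\log x)\le(1-\gamma/2)\log M.$$

Cut the stream into $f$ pieces of duration $(x_0+o(1))N$ and put a pointer at the start of each. For the analysis, extend each piece by independent noise. Divide the types outside $\alpha$ into $r=\lceil\log^3M\rceil$ nearly equal classes.

At step $i$, select the type in class $i\bmod r$ whose waiting times from the $f$ pointers have the smallest sum. Advance each pointer by its wait. Waits are inspected only up to $\log^2M$ and truncated there. After every $r$ steps, move all pointers forward by another $\log^2M$. No region is inspected twice for the same type, so the steps use independent waits. W.h.p., no wait is truncated in $N$ steps.

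By Cramér's theorem, a given type has total wait at most $fx$ with probability at least $M^{-1+\gamma/3}$. Some type in the class therefore does, except with probability $\exp(-M^{\gamma/4})$. By symmetry, each pointer has mean wait at most $x+o(1)$ per step. Chebyshev's inequality and a union bound show that every pointer advances by at most $(x+o(1))N$ in total.

The selected episode thus occurs in all $f$ pieces. In an iid stream every type has rate $1+\lambda/M\ge1$, so the construction applies there too.

Finally, $\lim f^*/\mu>1$, and $\Psi(k)=(\kappa J(\lambda)+o(1))\log M$ for $\lambda>1$. This gives the last assertion. □

## 6 Efficient Discovery

Let $P$ be the law of the stream, averaged over $\alpha$, and let $P_0$ be the uniform law on $[M]^T$.

**Definition 3.** *A function of the stream has degree at most $m$ if it is a sum of functions that each depend on at most $m$ of the $T$ symbols.*

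For example, the number of all occurrences of an $m$-node episode has degree at most $m$, under any constraints on the positions of its events. Bounds against such functions are a standard form of evidence for computational hardness [16], [17]. They do not prove hardness for all algorithms, and the heuristic has exceptions [18].

**Theorem 3.** *Let $k_0=\min\{N,(M^2/N)^{1/3}\}$ and fix $\delta\in(0,1/2)$.*

1. *If $k\le M^{-\delta}k_0$, there is $c>0$ such that, uniformly over $F$ of degree at most $c(\log M/\log\log M)^2$,*
$$|\mathbb E_PF-\mathbb E_{P_0}F|\le o(1)\sqrt{\mathrm{Var}_{P_0}F}.$$
2. *If $k\ge M^\delta k_0$, a polynomial-time test distinguishes $P$ from $P_0$ with vanishing error. If $k\ge M^\delta N$, a polynomial-time algorithm finds exactly the links of $\alpha$ w.h.p.*

### 6.1 The Lower Bound

**Proof of part 1.** We work without time stamps. Let $\varepsilon=1-\eta\le\lambda/M$, and let $\tau_n$ be the position of the $n$th episode event. Identify the types with $\mathbb Z_M$. The characters $\chi_\xi$, $\xi\in\mathbb Z_M^T$, are orthonormal under $P_0$. By Cauchy-Schwarz, it suffices to show that
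$$E_m=\sum_{|\mathrm{supp}\,\xi|=m}|\mathbb E_P\chi_\xi|^2$$
sums to $o(1)$ over $1\le m\le c(\log M/\log\log M)^2$.

*Reduction to partitions.* Let $\xi$ have support $u_1<\dots<u_m$. Average over the noise symbols and $\alpha$. Then $\mathbb E_P\chi_\xi$ is the probability that $u_i=\tau_{n_i}$ for some $n_1<\dots<n_m$ and that $\xi$ sums to zero over each residue class of the $n_i$ modulo $N$.

The stream has more than $2kN$ episode events with probability $e^{-\Omega(N)}$, and there are only $M^{O(m)}$ characters to consider. We may therefore require $n_m\le2kN$, at a total cost of $o(1)$.

Let $\pi$ be a partition of $[m]$ into $v$ classes. Let $\mathcal N_\pi$ be the set of increasing sequences in $[2kN]$ that are constant modulo $N$ on each class. Put
$$p_\pi(u)=\sum_{n\in\mathcal N_\pi}\mathbb P(\tau_{n_i}=u_i\text{ for all }i).$$
A singleton class cannot have zero sum, so only partitions without singletons matter. For a given support, at most $M^{m-v}$ characters have zero sum on every class. There are at most $m^m$ partitions, so Cauchy-Schwarz gives
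$$E_m\le m^{2m}\max_\pi M^{m-v}\sum_up_\pi(u)^2.\tag{6}$$

*Two independent copies.* Let $\tau'$ be an independent copy of $\tau$, and put $G(g,g')=\mathbb P(\tau_g=\tau'_{g'})$. Write $g_i=n_i-n_{i-1}$, with $n_0=0$. The renewal property gives
$$\sum_up_\pi(u)^2\le\sum_{n,n'\in\mathcal N_\pi}\prod_iG(g_i,g_i').$$
For $g\le2kN$ and every residue $r$,
$$\sum_{g'}G(g,g')=\varepsilon,\qquad\sum_{g'\equiv r\ (\mathrm{mod}\ N)}G(g,g')\le C\varepsilon g^{-1/2}.\tag{7}$$

To see the second bound, note that the sum equals $\varepsilon\,\mathbb P(1+\mathrm{Bin}(\tau_g-1,\varepsilon)\equiv r)$. A unimodal law gives a residue class mass at most $1/N$ plus twice its largest atom. That atom is $O(g^{-1/2})$ when $\varepsilon\tau_g\ge g/2$, which fails with probability at most $4/g$. Also $1/N\le2g^{-1/2}$, since $k\le N$.

Call an index *first* if it is the smallest in its class. Sum over $n'_m,\dots,n'_1$ in that order. At any index that is not first, the residue of $g_i'$ is prescribed by earlier indices. By (7) and $M\varepsilon\le\lambda$,
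$$M^{m-v}\sum_up_\pi(u)^2\le C^mM^{-v}S_\pi,\qquad S_\pi=\sum_{n\in\mathcal N_\pi}\ \prod_{i\text{ not first}}g_i^{-1/2}.\tag{8}$$

Fix the residue $r_Z\in\mathbb Z_N$ of each class $Z$. Each $g_i$ then has a prescribed residue and at most $2k$ possible values. Put $\psi=\sqrt{k/N}\le M^{-\delta/2}$. The sum of $g^{-1/2}$ over the values with residue $x\in[N]$ is at most
$$\Phi(x)=x^{-1/2}+3\psi\le4.$$
The mean of $\Phi$, its root mean square, and its value $\Phi(N)$ at residue zero are all at most $\omega=5\psi\sqrt{\log N}$. We now bound $S_\pi$ in two ways.

*Many classes.* For each class $Z$, keep the factor of its second index and bound its later factors by 4. The kept factor is $\Phi(r_Z-r_{\phi(Z)})$, where $\phi(Z)$ is the class of the immediately preceding index.

The average of $\prod_Z\Phi(r_Z-r_{\phi(Z)})$ over all residues is at most $\omega^v$. Indeed, a class that is not the image of any remaining class can be averaged out, for a factor at most $\omega$. Repeating this leaves disjoint cycles of $\phi$. A cycle of length 1 contributes $\Phi(N)$. A cycle of length $j\ge2$ contributes at most $\|\Phi\|_2^2\|\Phi\|_1^{j-2}\le\omega^j$, by Young's inequality with normalized norms. Hence
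$$M^{-v}S_\pi\le4^m(2kN\omega/M)^v\le C^mM^{-\delta v},\tag{9}$$
because $k^{3/2}N^{1/2}\le M^{1-3\delta/2}$.

*Few classes.* Some class has at least $m/v$ indices. Between two consecutive ones the gaps total at least $N$, so one gap is at least $N/m$. Thus at least $m/v-v$ indices that are not first have $g_i\ge N/m$.

Choose this set of indices in at most $2^m$ ways. Each contributes at most $\sqrt{m/N}+3\psi\le M^{-\delta/3}$ in place of 4. Since $kN\le M^2$,
$$M^{-v}S_\pi\le C^mM^{\,v-(\delta/3)(m/v-v)}.\tag{10}$$

Use (9) when $v\ge\sqrt{\delta m}/3$ and (10) otherwise. With (6) and (8), this gives $E_m\le(Cm^2)^mM^{-c_1\sqrt m}$ for some $c_1>0$. If $c$ is small, this is at most $M^{-c_1\sqrt m/2}$ throughout the range of $m$. The sum tends to zero. □

### 6.2 Matching Algorithms

**Proof of part 2.** We use the time stamps and the stream up to $\theta'=(k-1)N/\lambda$.

*The case $k\ge M^\delta N$.* Discard data so that $k=\lceil M^\delta N\rceil$. Then $M^{\delta/4}\sqrt\theta=o(k)$. By Poisson tail bounds, w.h.p. every type outside $\alpha$ occurs $\theta'+o(k)$ times, as does every type under $P_0$. Every type in $\alpha$ occurs at least $\theta'+k-o(k)$ times. This gives the test.

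W.h.p., no type occurs in $\alpha$ more than $r_0=\lceil2/(1-b)\rceil$ times. Choose $h$ with $r_0(\lambda h-p)<p/4$. Compute $S(a,a';(0,\theta'-h])$ for all $a\ne a'$. By Lemma 4 with large $q$, all the remainders are $o(k)$ w.h.p.

Each node starts $(p+o(1))k$ consecutive close pairs of episode events and $(\lambda h-p+o(1))k$ nonconsecutive ones. This holds simultaneously for all nodes by Chebyshev's inequality, since $N/k\to0$. The links are therefore exactly the pairs with $S>pk/2$.

*The remaining case.* If $b\le1/2$, then $k_0=NM^{o(1)}$ and the first case applies with $\delta/2$. Let $b>1/2$. By discarding data and decreasing $\delta$, assume that $M^\delta k_0\le k\le M^{-\delta}N$.

Fold time modulo $N/\lambda$. Cut the circle into equal arcs of length $H$, between $2\sqrt{kN}\log M$ and twice that. For each type and arc, let $Y$ count the events and $y$ the episode events among them. The noise count is Poisson with mean $u=(k-1)H$. Use the statistic
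$$F=\sum_{\text{types, arcs}}\big((Y-u)^2-Y\big).$$

Given the episode events, a summand has mean $y^2-y$ and variance $2u^2+4uy^2$. So $F$ has mean $\sum(y^2-y)$ and variance $O(k^2HMN+kH\sum y^2)$. By F1, the events of each node fall in at most two arcs. Hence $\sum y^2\ge Nk^2/3$, while $\sum y\le2kN$. Our assumption gives $HM=o(Nk^2)$, so $F\ge Nk^2/4$ w.h.p.

Under $P_0$, the counts are independent Poisson variables of mean $u(1+\lambda/M)$. Then $F$ has mean $O(Nk^2H/M)=o(Nk^2)$ and variance $o(N^2k^4)$. Thus $F=o(Nk^2)$ w.h.p. □

## 7 Consequences of the Three Thresholds

### 7.1 Significance After a Search

The threshold $\mu$ of [1] comes from testing one given episode. When all $N$-node episodes are searched, its counterpart is $f^*$. This too depends only on $T$, $N$, and $M$. The bound (5) holds for all finite values of these parameters, and Theorem 2 shows that $f^*$ is asymptotically the lowest valid threshold in our regime.

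### 7.2 Frequency Loses Information

By Lemma 2, the range $1/I(\lambda)<\kappa<1/J(\lambda)$ is nonempty for every $\lambda$. It is unbounded when $\eta\ge M/(M+1)$. In this range, a wholly spurious episode is more frequent than the true one, and yet ALGORITHM I finds almost all the true links. The extra information lies in the count of all occurrences.

### 7.3 Recovery Implies Detection

Suppose $k\to\infty$ and an algorithm w.h.p. finds $N$ types that include $\gamma N$ nodes of $\alpha$. Run it on the first half of a stream of length $2T$, and count the events of those types in the second half. Under $P_0$, the count is $TN/M+o(kN)$ w.h.p. Under $P$, it is at least $TN/M+(\gamma-o(1))kN$.

A polynomial-time algorithm that recovered any fixed fraction of the episode from $M^{-\delta}k_0$ occurrences would therefore give a polynomial-time test where all polynomials of the degree in Theorem 3 fail. This applies even when, by Theorem 2, the episode is more frequent than anything noise produces.

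## 8 Conclusions

For a random episode in heavy noise, learning changes from nothing to almost everything at $\log M/I(\lambda)$ occurrences. A quasipolynomial-time algorithm attains this threshold for every $\lambda>0$. Frequency needs strictly more data, and low-degree methods need exponentially more.

Three questions remain. The computational lower bound is proved only for low-degree polynomials, and a reduction from a standard hard problem would strengthen it. For $b>1/2$, we have matched it for detection, but efficient recovery between $k_0$ and $N$ occurrences is open. Finally, we have bounds for $I(\lambda)$ but no closed form.
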